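# How Fast Can We Find a Single Test Database? Query Containment with Nulls, Comparisons and Disequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Containment of conjunctive queries becomes $\Pi_2^p$-complete once databases hold SQL nulls or queries compare values. Sternbach and Cohen recently decided it with $3^{c}(2\Delta+2)^{w}$ test databases, where $c$ counts order conflicts, $\Delta$ bounds the match sets, and $w$ is a separator width. They placed the problem in NP when all three parameters are constant.

We compute a single decisive test database, together with the verdict, in time $(2\kappa+2)^{t+1}\,2^{O((t+1)^{t+1})}N^{O(1)}$. Here $N$ is the input size, $t$ is a local treewidth of the query pair, and $\kappa$ is a local count of constants. Disequalities are allowed. For queries without disequalities, the setting of the earlier theorem, we eliminate the parameter $c$. Containment itself is fixed-parameter tractable in $(\Delta,w)$, and it is in NP when $w$ alone is constant. It is in P when $\Delta$ is constant and the graph that defines $w$ has constant treewidth. Under the Exponential Time Hypothesis, the exponent of our first factor cannot be lowered to $o(t)$, and the second factor cannot be lowered to $2^{2^{o(t\log t)}}$.

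## 1 Introduction

A query $q$ is *contained* in a query $q'$ if, over every database, each answer of $q$ is an answer of $q'$. An optimizer that replaces one query by another needs containment in both directions. For plain conjunctive queries, Chandra and Merlin [5] reduced the question to running $q'$ on one database, which can be read off the body of $q$.

Nulls and comparisons each raise the complexity to $\Pi_2^p$ [10, 11, 14], and the classical tests then use exponentially many databases. Sternbach and Cohen [16] asked how far this family can be reduced. For nulls and the comparisons $<$ and $\le$, their main theorem [16, Theorem 5.2] gives at most

$$3^{c}\,(2\Delta+2)^{w} \tag{1}$$

databases. The parameter $\Delta$ is the largest number of variables of $q'$ that match one variable of $q$. The parameter $c$ counts cyclic conflicts between the orders of the two queries. The width $w$ is small when a graph $\mathcal{RG}^+$ on the variables of $q$ falls into small components after a small *legal* separator is deleted. With all three constant, containment is in NP, and it is in P if $q'$ can also be evaluated in polynomial time [16, Corollary 5.3]. Disequalities were left open.

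**Contributions.** One decisive database always exists: a counterexample if there is one, and any database otherwise. The question is therefore *how fast such a database can be found*.

We first give canonical values that handle nulls, $<$, $\le$ and $\ne$ together (Section 3). Our main result, Theorem 4.4, computes a decisive database and decides containment in time that is fixed-parameter tractable in two local parameters $t$ and $\kappa$. The time is polynomial whenever $t$ is constant (Section 4).

We then return to the queries and parameters of [16], which exclude $\ne$ (Section 5). Let $\tau\le w-1$ be the treewidth of $\mathcal{RG}^+$.

| | Sternbach and Cohen [16] | This paper |
|---|---|---|
| Size of a test family built without evaluating $q'$ | $3^c(2\Delta+2)^w$ | $(6(\Delta+1)w^2)^w$ |
| Containment in NP | $\Delta,w,c$ constant | $w$ constant |
| Containment in P | $\Delta,w,c$ constant and $q'$ tractable | $\Delta,\tau$ constant |
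| Fixed-parameter tractability | of the family size, in $(\Delta,w,c)$ | of containment, in $(\Delta,w)$ |

Finally, we prove lower bounds that match both factors of our running time under the Exponential Time Hypothesis (ETH). We also show that containment stays $\Pi_2^p$-hard if $\tau$ alone is constant (Section 6). The body explains the idea behind each result, and Appendix A contains the full proofs.

## 2 Formal Framework

**Databases and Queries.** We use the model of [16], with $\ne$ added. A database consists of finite relations over $\mathbb Q\cup\{\bot\}$, where $\bot$ is the null. A query $q(\bar x)$ has a tuple $\bar x$ of head variables and a body of relational atoms and comparisons. Relational atoms have positive arity and contain only variables, and every variable occurs in one. A comparison uses $<$, $\le$ or $\ne$, and relates a variable to a variable or to a rational constant.

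We fix $q(\bar x)$ and $q'(\bar x')$, with disjoint variables, heads of equal length, and total size $N$. As in [16], $q$ is *normalized*: its comparisons do not force two distinct variables to be equal. We also assume that they are satisfiable, since containment is trivial otherwise. Both conditions can be arranged in polynomial time.

**Variable Classification.** A variable is *nullable* if it occurs exactly once in the relational atoms and in no comparison. The set $\mathrm{POS}(v)$ contains the pairs $(R,j)$ such that $v$ is the $j$-th argument of an $R$-atom. The *effective domain* $\mathrm{dom}(v)\subseteq\mathbb Q$ contains the rationals that satisfy all comparisons between $v$ and constants. It is an interval with finitely many points removed.

Let $y\in\mathrm{vars}(q')$ and $x\in\mathrm{vars}(q)$ have intersecting effective domains. Then $y$ *matches* $x$ if $\mathrm{POS}(y)\subseteq\mathrm{POS}(x)$, and *partially matches* $x$ if the two position sets intersect. We write $\mathrm{match}(x)$ for the set of variables that match $x$, and set $\Delta=\max_x|\mathrm{match}(x)|$.

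**Query Evaluation.** A valuation satisfies a query in a database if it sends each relational atom to a tuple of the database, makes each comparison true, and gives $\bot$ only to nullable variables. The answers are the images of the head. We write $q\subseteq_\bot q'$ for containment. Containment over null-free databases is a special case: add $U(v,v)$ to $q$ for each of its variables $v$, where $U$ is a new relation.

**Test Families.** An assignment $\nu:\mathrm{vars}(q)\to\mathbb Q\cup\{\bot\}$ is *admissible* if it satisfies the comparisons of $q$ and nulls only nullable variables. Its database $D_\nu$ consists of the $\nu$-images of the relational atoms of $q$. We say that $\nu$ *passes* if $\nu(\bar x)\in q'(D_\nu)$, and *fails* otherwise.

An admissible $\nu$ satisfies $q$ in exactly the databases that contain $D_\nu$, and queries are monotone. Hence $q\subseteq_\bot q'$ if and only if every admissible assignment passes. A *test family* is a set of admissible assignments that contains a failing one whenever $q\not\subseteq_\bot q'$. We identify its members with their databases.

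## 3 Canonical Values with Disequalities

This section adapts the canonical values of [16]. Besides admitting $\ne$, we give each variable fewer constants. This will let us drop $c$ in Section 5.

A variable $x$ of $q$ is *idle* if it is nullable, is not in the head, and no head variable of $q'$ has the position set $\mathrm{POS}(x)$. These are the variables that [16] always nulls. The *groups* form the finest partition of the non-idle variables that keeps $x$ and $x'$ together whenever

- **(G1)** $q$ compares $x$ with $x'$, or
- **(G2)** $q'$ compares $y$ with $y'$, where $y$ partially matches $x$ and $y'$ partially matches $x'$.

A variable $y$ of $q'$ *fits* a group $C$ if, for some $a\in\mathrm{dom}(y)$,

$$\mathrm{POS}(y)\subseteq\bigcup\{\mathrm{POS}(x) : x\in C,\ a\in\mathrm{dom}(x)\}.$$

In particular, $y$ fits $\{x\}$ exactly when it matches $x$. Let $K(C)$ contain the boundary points of $\mathrm{dom}(v)$ for all $v$ that belong to $C$ or fit $C$. Our first parameter is

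$$\kappa=\max_C|K(C)|.$$

It is at most the number of distinct constants in the two queries.

The points of $K(C)$ cut $\mathbb Q$ into open intervals, the *gaps* of $C$. Each of the effective domains just used contains a gap or is disjoint from it. In every gap we choose $|C|$ *fresh values* of $C$. Fresh values differ from the constants of the queries and from one another, also across groups.

The set $\mathrm{val}(x)$ of *canonical values* of $x$ is defined as follows.

1. If $x$ is idle, then $\mathrm{val}(x)=\{\bot\}$.
2. If $x$ lies in a group $C$ with $|C|\ge2$, take the points of $K(C)$ and the fresh values of $C$ that lie in $\mathrm{dom}(x)$.
3. If $C=\{x\}$ is a group, call $\pi(a)=\{y\in\mathrm{match}(x):a\in\mathrm{dom}(y)\}$ the *profile* of $a$. Among the fresh values of $C$ in $\mathrm{dom}(x)$, take one for each inclusion-minimal profile. Also take each $k\in K(C)\cap\mathrm{dom}(x)$ whose profile includes none of these profiles.

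In cases 2 and 3 we add $\bot$ if $x$ is nullable. Thus, for $x\in C$,

$$|\mathrm{val}(x)|\le(|K(C)|+1)(|C|+1). \tag{2}$$

A *canonical assignment* is an admissible $\theta$ with $\theta(x)\in\mathrm{val}(x)$ for all $x$.

**Example 3.1 (Running example).** Let $G$ be a connected graph on $n\ge2$ stations, and let $x_u$ be the clock reading at station $u$. Each link $e=\{u,v\}$ logs its two readings in both directions. With $e$ ranging over the links, consider

$$q()\leftarrow\bigwedge_{e}\mathrm{Link}_e(x_u,x_v),\ \mathrm{Link}_e(x_v,x_u),\qquad q'()\leftarrow\bigwedge_e\mathrm{Link}_e(y_e,z_e),\ y_e\le z_e.$$

Containment holds, and it fails if some $\le$ is replaced by $<$. By (G2), the variables of $q$ form one group. There are no constants, so $\kappa=0$, and all variables share $n$ fresh values.

**Lemma 3.2 (Rounding).** *From an admissible $\nu$ one can compute, in polynomial time, a canonical $\theta$ such that*

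1. *$\theta$ and $\nu$ null the same non-idle variables,*
2. *$\theta(x)=\theta(x')\ne\bot$ implies $\nu(x)=\nu(x')$, and*
3. *if $\theta$ passes, then $\nu$ passes.*

*In particular, the canonical assignments form a test family.*

As in [16], the proof carries a valuation of $q'$ from $D_\theta$ back to $D_\nu$. A variable of $q'$ can take a fresh value of $C$ only if it fits $C$. The constants of all other variables are therefore irrelevant to $C$.

## 4 Computing a Single Test Database

### 4.1 Candidates and Anchors

A rational $a$ is *viable* for $y\in\mathrm{vars}(q')$ if $a\in\mathrm{dom}(y)$ and every position of $y$ is a position of some $x$ with $a\in\mathrm{val}(x)$. This is the witness-value condition of [16], applied to our canonical values.

The set $\mathrm{cand}(y)$ of *candidates* of $y$ records where its value can come from. If $y$ is nullable, the candidates are the variables of $q$ that occupy its position. Otherwise they are the variables that share a position with $y$ and have a canonical value viable for $y$.

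An *anchor map* is a function $g_0:\mathrm{vars}(q')\to\mathrm{vars}(q)$ with $g_0(\bar x')=\bar x$ that sends each $y$ to a candidate that $y$ matches. The pair $(q,q')$ is *anchored* if such a map exists. One can be found in polynomial time, by treating each variable separately.

**Lemma 4.1 (Anchors).** *One can compute in polynomial time a canonical assignment $\theta_0$ that fails whenever the pair is not anchored.*

The assignment $\theta_0$ gives distinct values to all non-idle variables. Over its database, a variable of $q'$ cannot collect its positions from several variables of $q$. For anchored pairs we fix an anchor map $g_0$ from now on.

### 4.2 Pieces and Local Treewidth

A variable of $q'$ is *forced* if it is in the head or has exactly one candidate, and *free* otherwise. A *selector* $g$ sends each variable of $q'$ to one of its candidates and agrees with $g_0$ on the forced variables.

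The *constraints* of $q'$ are its relational atoms and its variable–variable comparisons. A pair $(\theta,g)$ *satisfies* such a comparison if $\theta\circ g$ does. It satisfies $R(y_1,\dots,y_k)$ if

- $\theta(g(y_j))$ is viable for every non-nullable $y_j$, and
- $q$ has an atom $R(z_1,\dots,z_k)$ with $z_j\in\mathrm{cand}(y_j)$ and $\theta(z_j)=\theta(g(y_j))$ for all $j$.

The last equality is between symbols, so $\bot$ equals $\bot$. The *support* of a constraint consists of its free variables and the candidates of all its variables. Satisfaction depends only on the restrictions of $\theta$ and $g$ to the support.

Link two constraints if they share a free variable, and call the resulting connected classes *pieces*. The *scope* $X_P$ of a piece $P$ is the set of candidates of the variables in $P$. We say that $\theta$ *passes* $P$ if some selector, together with $\theta$, satisfies all constraints of $P$. This depends only on $\theta|_{X_P}$.

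**Lemma 4.2 (Pieces).** *For an anchored pair, a canonical assignment passes if and only if it passes every piece.*

A counterexample thus has to defeat only one piece. We may search each piece separately, however much the scopes overlap.

Let $\overline X_P$ consist of the variables connected to $X_P$ by zero or more variable–variable comparisons of $q$. The *interaction graph* $H_P$ has as vertices $\overline X_P$ and the free variables of $P$. It has a clique on the support of each constraint of $P$, and an edge for each comparison of $q$ between two variables of $\overline X_P$. Our second parameter is the *local treewidth*

$$t=\max_P\ \mathrm{tw}(H_P).$$

**Example 4.3 (Running example, cont.).** For $e=\{u,v\}$, both $y_e$ and $z_e$ have the candidates $x_u$ and $x_v$. Each link gives one piece, whose interaction graph is a clique on $\{y_e,z_e,x_u,x_v\}$. Hence $t=3$ for every $G$. The parameters of [16] are $w=n$ and $c=2|E(G)|$, so the bound (1) exceeds $9^{|E(G)|}$.

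### 4.3 The Main Theorem

**Theorem 4.4 (Single test database).** *Let $q,q'$ be conjunctive queries with $<$, $\le$ and $\ne$, evaluated over databases with nulls. In time*

$$(2\kappa+2)^{t+1}\cdot2^{O((t+1)^{t+1})}\cdot N^{O(1)}$$

*one can decide whether $q\subseteq_\bot q'$, and compute a canonical assignment $\theta$ such that*

$$q\subseteq_\bot q'\iff\theta(\bar x)\in q'(D_\theta).$$

*In particular, containment is fixed-parameter tractable in $(t,\kappa)$, and it is in P when $t$ is constant.*

The proof searches for a failing assignment along a tree decomposition of each $H_P$. Following Chen's treatment of quantified constraints [7], a state records the set of all selectors on a bag that extend to the part already processed. A counterexample is found when this set is empty at the root.

A large group has many fresh values, so a state cannot afford to store them. It stores only the gap of each value and the order within each gap. Orders that agree on their common variables can be merged, as in the patchwork algorithm of [9], and the merged order can always be realized by canonical values.

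## 5 Removing the Order Conflicts

In this section the queries contain no $\ne$, so that the parameters of [16] are defined. That paper assigns to each $y\in\mathrm{vars}(q')$ the set $\mathrm{cm}(y)$ of variables that $y$ *covering-matches*. We recall the definition in Appendix A.3. The graph $\mathcal{RG}^+$ on $\mathrm{vars}(q)$ is the union of cliques on

- the variables of each relational atom of $q$,
- each component of the comparison graph of [16], and
- the set $\bigcup_{y\in A}\mathrm{cm}(y)$, for each constraint $A$ of $q'$.

A set $S\subseteq\mathrm{vars}(q)$ is a *legal separator* if $|S\cap\mathrm{cm}(y)|\le1$ for all $y$. Let $C_1,\dots,C_m$ be the components of $\mathcal{RG}^+-S$. The width $w$ is the minimum of $|S|+\max_i|C_i|$ over legal separators. The sets $S\cup C_i$ are the bags of a tree decomposition, so the treewidth $\tau$ of $\mathcal{RG}^+$ is at most $w-1$.

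**Proposition 5.1.** *For an anchored pair without disequalities:*

1. *$t+1\le(\Delta+1)(\tau+1)$.*
2. *For every legal separator $S$, each group and each scope is contained in some $S\cup C_i$.*
3. *$\kappa\le2(\Delta+1)w$. If neither query compares two variables, then $\kappa\le2\Delta+2$.*

The difficulty is that $\Delta$ counts only matches, while a variable of $q$ may be a candidate of many variables that do not match it. The anchor map resolves this. It charges each variable of $q'$ to one of its candidates, and no variable of $q$ is charged more than $\Delta$ times.

**Theorem 5.2 (Two parameters suffice).** *For queries without disequalities, let $M=(6(\Delta+1)w^2)^w$.*

1. *A test family of at most $M$ databases can be constructed in time $M\cdot N^{O(1)}$, without evaluating $q'$.*
2. *Containment can be decided, and a single decisive database found, in time $2^{O((\Delta+1)w\log(w+1))}N^{O(1)}$.*
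3. *If $w$ is constant, containment is in NP.*

The family varies the components $C_i$ in parallel, as the exhaustive families of [16] do. No case split on order conflicts is needed, because Proposition 5.1 already bounds the number of canonical values. When $c$ is very small, (1) can be numerically below $M$, but (1) grows with $c$ and $M$ does not. Part 3 is tight, since 3-colourability is a containment problem in which $q$ has three variables.

Combining Proposition 5.1 with Theorem 4.4 replaces the separator by treewidth.

**Corollary 5.3.** *For queries without disequalities, containment is in P when $\Delta$ and $\tau$ are constant. It is fixed-parameter tractable in $(\Delta,\tau)$ if neither query compares two variables, or if the number of distinct constants is bounded.*

## 6 Lower Bounds

Both parameter-dependent factors in Theorem 4.4 are needed, and so is the bound on $\Delta$ in Corollary 5.3. The schema is part of the input.

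**Theorem 6.1.** *The following hold already for Boolean queries over binary relations in which every comparison is an order comparison with a constant.*

1. *Under ETH, containment cannot be decided in time $2^{2^{o(t\log t)}}N^{O(1)}$, even if $0$ is the only constant.*
2. *Under ETH, it cannot be decided in time $f(t)N^{o(t)}$ or $f(w)N^{o(w)}$, for any computable $f$.*
3. *Containment is $\Pi_2^p$-hard on pairs with $\tau\le7$.*

*The bounds in parts 1 and 2 also apply to the time needed to construct any test family.*

All three parts use one encoding of $\forall\exists$ sentences. The values of the variables of $q$ play the universal role, and the valuation of $q'$ plays the existential role. For part 1, $q'$ names a falsified clause of a formula by its index, an idea of Lampis and Mitsou [13]. We write the index with $b$ digits in base $b$. All digits share the same $b$ candidates, so local treewidth $O(b)$ is enough to address $b^b$ clauses.

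## 7 Related Work

*Containment of conjunctive queries* is NP-complete [5], and is tractable when the containing query has bounded treewidth [6]. With *comparisons*, the $\Pi_2^p$ upper bound is due to Klug [11] and the lower bound to van der Meyden [14]. Kolaitis, Martin and Thakur [12] study how the complexity with disequalities depends on repeated relation symbols. Sherkhonov and Marx [15] prove coNP-hardness for acyclic queries with comparisons, which is why our width looks at both queries jointly. Afrati, Li and Mitra [2] and Afrati and Damigos [1] obtain NP bounds by restricting the form of the comparisons. Badia et al. [3] treat disequalities over semirings. With *nulls*, the complexity and the first test family are due to Farré et al. [10].

The closest work is that of Sternbach and Cohen [16] on *small test families*. We take from it the matching relations, the variables that are always nulled, the comparison components, the witness sets (case 3 of our canonical values), and the parallel enumeration around a separator. Our additions are the restriction to fitting variables, the anchors, the pieces, the algorithm and the lower bounds. We use the definitions of [16] for the comparison, but no proof here depends on its theorems.

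For *quantified constraints of bounded treewidth* over a finite domain, the basic algorithm is Chen's [7]. Lampis and Mitsou [13] show that one quantifier alternation forces a doubly exponential dependence under ETH. Dabrowski et al. [9] use amalgamation of orders to solve existential temporal constraints on tree decompositions. Our dynamic program combines the techniques of [7] and [9].

## 8 Conclusion

For conjunctive queries with nulls, order comparisons and disequalities, one decisive test database can be computed in fixed-parameter time in the local treewidth and the local number of constants. Under ETH, both factors of the running time have the right asymptotic form. Without disequalities, the number of order conflicts can be dropped from the parameters of [16], and containment itself is fixed-parameter tractable in the other two.

Two questions remain. The local treewidth is at least the number of candidates of any free variable, so it is typically large when one relation is joined with itself many times. It would be useful to have a measure that also covers the tractable self-joins of [6]. Unions on the containing side are open as well, since Lemmas 4.1 and 4.2 use the fact that $q'$ is a single conjunction.

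## A Full Proofs

Suppose that a valuation $h$ of $q'$ shows that a canonical $\theta$ passes. For each atom $R(\bar y)$ of $q'$, fix an atom $R(\bar z)$ of $q$ with $\theta(\bar z)=h(\bar y)$, and call $z_j$ a *realizer* of $y_j$. We use the following immediate facts.

- All realizers of $y$ have $\theta$-value $h(y)$, and together they occupy every position of $y$.
- A nullable variable has exactly one realizer.
- If $y$ is not nullable, then $h(y)$ is viable for $y$.
- Every realizer of $y$ is a candidate of $y$.

### A.1 Proofs for Section 3

**Proof of Lemma 3.2.**

*The assignment.* Set $\theta(x)=\bot$ if $x$ is idle or $\nu(x)=\bot$. The other variables are treated group by group.

Let $|C|\ge2$. Keep the values that lie in $K(C)$. In each gap, the variables of $C$ take at most $|C|$ distinct values. Replace these by fresh values of that gap, preserving order and equality.

Let $C=\{x\}$. If some fresh $a\in\mathrm{val}(x)$ has $\pi(a)\subseteq\pi(\nu(x))$, set $\theta(x)=a$. Otherwise $\nu(x)$ lies in no gap, because the fresh value of that gap would lie in $\mathrm{dom}(x)$ and have the same profile, which includes a minimal one. So $\nu(x)$ is a point of $K(C)$ that belongs to $\mathrm{val}(x)$, and we keep it.

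The construction gives $\theta(x)\in\mathrm{val}(x)$, property 1, and the following two facts.

- **(P1)** A rational $\theta(x)$ is either a fresh value of the group of $x$, or a constant equal to $\nu(x)$.
- **(P2)** On the non-null variables of one group, $\theta$ and $\nu$ induce the same order and equalities.

Rational canonical values of $x$ lie in $\mathrm{dom}(x)$. With (G1) and (P2), this shows that $\theta$ is admissible. Property 2 follows from (P1) if the common value is a constant, and from (P2) if it is fresh.

*Relational atoms.* Let $h$ show that $\theta$ passes. Put $h'(y)=\nu(z)$, where $z$ is a realizer of $y$. If $h(y)\ne\bot$, then all realizers give the same non-null value, by properties 1 and 2. If $h(y)=\bot$, then $y$ is nullable and has one realizer. So $h'$ is well defined, nulls only nullable variables, and sends each relational atom of $q'$ into $D_\nu$.

*Comparisons.* Let $y$ occur in a comparison, and put $a=h(y)\in\mathrm{dom}(y)$. If $a$ is a constant, then $h'(y)=a$ by (P1). Otherwise $a$ is a fresh value of a group $C$. All realizers of $y$ then lie in $C$ and have $a$ in their effective domains, so $y$ fits $C$. If $|C|\ge2$, then $h'(y)$ lies in the gap of $a$, which is contained in $\mathrm{dom}(y)$. If $C=\{x\}$, then $y\in\pi(a)\subseteq\pi(\nu(x))$. In all cases $h'(y)\in\mathrm{dom}(y)$.

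If $q'$ compares $y$ with $y'$, their realizers are non-null under $\theta$, hence non-idle, and are partially matched by $y$ and $y'$ respectively. They lie in one group by (G2). By (P2), $h'$ satisfies the comparison.

*Head.* Let $z$ realize $x'_i$, so that $\theta(z)=\theta(x_i)$. If this value is not $\bot$, property 2 gives $h'(x'_i)=\nu(x_i)$. Otherwise $z$ and $x'_i$ are nullable and have the same single position, so $z$ is not idle. The head variable $x_i$ is not idle either. Property 1 gives $\nu(z)=\bot=\nu(x_i)$.

Hence $h'$ shows that $\nu$ passes. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Form a digraph on the variables and constants of $q$. It has an edge $s\to s'$ for each comparison $s<s'$ or $s\le s'$, and an edge from each constant to the next larger one. The terms of a strongly connected component are equal in every solution. Since $q$ is satisfiable and normalized, a component has at most one variable and at most one constant, and it does not contain both sides of a strict comparison or disequality.

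Give the components strictly increasing rational values along a topological order, keeping the constants fixed. This yields an injective, null-free, admissible $\nu$. (For an arbitrary query, the same components reveal unsatisfiability and the variables to be merged.) Let $\theta_0$ be the rounding of $\nu$. By Lemma 3.2, it gives distinct rational values to the non-idle variables.

Suppose that $h$ shows that $\theta_0$ passes. Then each $y$ has just one realizer $g_0(y)$. It is a candidate of $y$ and occupies all positions of $y$. If $h(y)\ne\bot$, the two effective domains share $h(y)$. Otherwise both variables are nullable and both domains are $\mathbb Q$. So $y$ matches $g_0(y)$. Finally, $\theta_0(g_0(x'_i))=\theta_0(x_i)\ne\bot$ gives $g_0(x'_i)=x_i$. The pair is therefore anchored. ∎

**Proof of Lemma 4.2.** Let $h$ show that $\theta$ passes. Define a selector $g$ by sending each free variable to a realizer. A variable with one candidate is realized by that candidate, and $h(x'_i)=\theta(x_i)=\theta(g_0(x'_i))$. Thus $\theta\circ g=h$, and $(\theta,g)$ satisfies every constraint.

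Conversely, distinct pieces share no free variable, so selectors for the pieces combine into one selector $g$. The valuation $\theta\circ g$ sends the relational atoms into $D_\theta$ and satisfies the variable–variable comparisons. Each non-nullable variable receives a viable value, which is non-null and satisfies its comparisons with constants. The head is sent to $\theta(\bar x)$. ∎

For the main theorem we need types. A *partial assignment* gives canonical values to some variables of $q$. The *cell* of such a variable is its value if this is $\bot$ or a constant, and otherwise the gap of its group that contains the value. The *type* of a partial assignment records all cells, and the relation $<$, $=$ or $>$ between any two variables that lie in the same group and the same gap.

A variable has at most $2\kappa+2$ possible cells, and the orders on $s$ variables are described by a rank function into $\{1,\dots,s\}$. So $s$ variables have at most $(2\kappa+2)^ss^s$ types. These can be listed, each with a partial assignment of that type, by running through the cells and rank functions.

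**Lemma A.1 (Types).** *Let the pair be anchored.*

1. *The truth of a comparison of $q$ depends only on the type on its variables. For a fixed selector, the satisfaction of a constraint depends only on the type on the variables of $q$ in its support.*
2. *Let $\theta_1,\theta_2$ be partial assignments on $X_1,X_2$ that have the same type on $X_1\cap X_2$. One can compute in polynomial time a partial assignment on $X_1\cup X_2$ that has the type of $\theta_i$ on $X_i$, for $i=1,2$.*

*Proof.* (1) The type determines which variables are null. It determines all equalities, since different groups can share only constants and $\bot$. It also determines the order within each group. This settles the comparisons of $q$, by (G1) and because those with constants always hold. If $q'$ compares $y$ with $y'$, their candidates are non-idle and are partially matched by them. The selected candidates therefore lie in one group, which settles that comparison.

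It remains to treat viability. Let $a\ne a'$ be fresh values in one gap of a group $C$, so $|C|\ge2$. They are canonical values of the same variables. If $a$ is viable for $y$, then $y$ fits $C$, so the whole gap lies in $\mathrm{dom}(y)$. Hence $a'$ is viable for $y$.

(2) Keep the constants and nulls, and consider one gap of one group $C$. On the common variables in this gap, the map $\theta_2(x)\mapsto\theta_1(x)$ is well defined and strictly increasing. Extend it to an increasing bijection of $\mathbb Q$, and apply this bijection to the $\theta_2$-values in the gap. Together with the $\theta_1$-values, this gives a weak order that extends both given orders. It has at most $|C|$ classes, so the $|C|$ fresh values of the gap realize it. If $|C|\ge2$, all of these values are canonical for all variables concerned. If $|C|=1$, the variable keeps its value. ∎

**Proof of Theorem 4.4.** Canonical values, candidates, pieces and interaction graphs are computable in polynomial time. If the pair is not anchored, output $\theta_0$ and report non-containment.

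Otherwise, call a partial assignment on $\overline X_P$ *bad* if it satisfies the comparisons of $q$ within $\overline X_P$ and does not pass $P$. If containment fails, Lemmas 3.2 and 4.2 give a bad assignment for some piece. Conversely, extend a bad assignment by the values of $\theta_0$. No comparison of $q$ leaves $\overline X_P$, so the result is canonical, and it fails by Lemma 4.2. It therefore suffices to search each piece for a bad assignment. If none exists, containment holds and we output $\theta_0$.

*States.* Fix $P$. Compute an optimal tree decomposition of $H_P$ in time $2^{O(t^3)}N^{O(1)}$ [4]. Put it in the standard nice form, with introduce, forget and join nodes, and with empty bags at the root and the leaves. For a node $u$, let $B_u$ be its bag and $V_u$ the union of the bags in its subtree.

An *assignment at $u$* is a partial assignment $\theta$ on $V_u\cap\mathrm{vars}(q)$ that satisfies the comparisons of $q$ within $V_u$. Its *state* is the following pair $(\alpha,F)$.

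- The entry $\alpha$ is the type of $\theta$ on $B_u\cap\mathrm{vars}(q)$.
- Consider the choices of candidates for the free variables in $V_u$ that, with $\theta$ and $g_0$, satisfy every constraint of $P$ whose support lies in $V_u$. The set $F$ consists of their restrictions to $B_u$.

By Lemma A.1(1), the state depends only on the type of $\theta$. We compute all states at $u$, and store one assignment for each.

*Transitions.* To *filter* a set of choices is to delete those that, under $\alpha$, violate a constraint of $P$ whose support lies in $B_u$.

- **Leaf.** The only state has the empty type, and $F$ contains just the empty choice.
- **Introduce $x\in\mathrm{vars}(q)$.** Take each type $\alpha$ on the bag that satisfies the comparisons of $q$ within the bag. For each child state $(\alpha',F)$ in which $\alpha'$ is the restriction of $\alpha$, output $\alpha$ with the filtered $F$.
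- **Introduce a free $y$.** In each child state, extend the members of $F$ by all candidates of $y$, and filter.
- **Forget.** Remove the forgotten vertex from $\alpha$, or from the members of $F$.
- **Join.** For states $(\alpha,F_1)$ and $(\alpha,F_2)$ of the two children, output $(\alpha,F_1\cap F_2)$.

*Correctness.* Each support is a clique of $H_P$, and so is the variable set of each comparison of $q$ within $\overline X_P$. At an introduce node, a clique in $V_u$ that contains the new vertex lies in $B_u$. At a join node with children $u_1,u_2$, a clique in $V_u$ lies in $V_{u_1}$ or in $V_{u_2}$, and these sets intersect in $B_u$. In particular, a choice on $B_u$ extends to $V_u$ exactly when it extends to both sides. It follows that the state of any assignment at $u$ is obtained, by the rule above, from the states of its restrictions to the children. So no state is missed.

Conversely, every output state belongs to an assignment at $u$. At a join node, merge the two stored assignments by Lemma A.1(2). When $x$ is introduced, merge the stored assignment with a bag assignment of type $\alpha$. Merging preserves the types of both parts, and hence their comparisons and the child states. The merged assignment therefore has the output state. At the other nodes the stored assignment is unchanged.

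At the root, $V_u$ is the whole vertex set of $H_P$. A bad assignment exists exactly when some state has $F=\emptyset$, and the assignment stored for that state is bad.

*Running time.* A free variable forms a clique with its candidates, so it has at most $t$ of them. A bag thus has at most $(t+1)^{t+1}$ choices, and at most $2^{(t+1)^{t+1}}$ sets $F$. It has at most $(2\kappa+2)^{t+1}(t+1)^{t+1}$ types. For each type, a transition examines single sets $F$ or pairs of them. There are polynomially many pieces and nodes, which gives the stated bound. Since $\kappa\le N$, the time is polynomial for constant $t$. ∎

### A.3 Proofs for Section 5

We first recall what we need from [16, Sections 4.1–4.3 and 5]. We call the canonical values of that paper *SC-values*.

**(S1)** The components of the comparison graph are generated by (G1) and (G2), applied to all variables of $q$, idle or not. An edge from (G2) is omitted there if the induced comparison contradicts the variable–variable comparisons of $q$, but its ends are then already connected through (G1). So each group lies in one component.

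**(S2)** Let $C^*$ be a component with at least two vertices. Take the constants that are compared with a variable of $C^*$, or with a variable that partially matches one. They cut $\mathbb Q$ into points and open intervals. Each such part $I$ contains a value that is an SC-value of every non-idle $x\in C^*$ with $I\subseteq\mathrm{dom}(x)$. This is the point itself, or the lowest representative of the interval.

**(S3)** Let a non-idle $x$ be alone in its component. For $Y\subseteq\mathrm{match}(x)$, put $E_x(Y)=\{a\in\mathrm{dom}(x):\pi(a)\cap Y=\emptyset\}$. For each $Y$ that is maximal with $E_x(Y)$ infinite, $x$ has one SC-value in $E_x(Y)$, which is not a constant and is not shared. Its other rational SC-values are the elements of the finite sets $E_x(Y)$.

The set $E_x(Y)$ is infinite exactly when some gap inside $\mathrm{dom}(x)$ has a profile disjoint from $Y$. So the maximal sets $Y$ are the complements of the minimal gap profiles. Likewise, a point lies in a finite $E_x(Y)$ exactly when its profile includes no such gap profile. Hence the rational SC-values of $x$ are our canonical values, up to replacing a fresh value by another with the same profile.

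**(S4)** Every variable has an SC-value, and idle variables have the SC-value $\bot$. An SC-value $a$ is a *witness value* for $y$ if the variables that have it together occupy all positions of $y$, and $a\in\mathrm{dom}(y)$. The last condition is waived for $\bot$. The set $\mathrm{cm}(y)$ consists of the variables that have a witness value for $y$ among their SC-values.

**Lemma A.2.** *For queries without disequalities and $y\in\mathrm{vars}(q')$:*

1. *$\mathrm{cand}(y)\subseteq\mathrm{cm}(y)$.*
2. *If $y$ fits a group $C$ but matches no variable of $C$, then $|\mathrm{cm}(y)\cap C|\ge2$.*

*Proof.* We start with an observation.

$(*)$ Let $X$ be a set of non-idle variables in a component with at least two vertices. Suppose that they together occupy all positions of $y$, and that some $a\in\mathrm{dom}(y)$ lies in all their effective domains. Then $X\subseteq\mathrm{cm}(y)$.

Indeed, $y$ partially matches a member of $X$. The part $I$ of (S2) that contains $a$ therefore lies in $\mathrm{dom}(y)$, and in $\mathrm{dom}(x)$ for all $x\in X$. The value given by (S2) is a witness value for $y$ shared by all of $X$.

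(1) If $y$ is nullable, any SC-value of a variable at its position is a witness value. Otherwise, let $x\in\mathrm{cand}(y)$, let $a\in\mathrm{val}(x)$ be viable for $y$, and put $X=\{z:a\in\mathrm{val}(z)\}$.

Suppose that $a$ is a constant. Then it is an SC-value of every $z\in X$. This follows from (S3) if $z$ is alone in its component. Otherwise it follows from (S2), since a variable that fits the group of $z$ partially matches one of its members. So $a$ is a witness value for $y$.

Suppose that $a$ is a fresh value of the group $C$ of $x$, so $X\subseteq C$. If the component of $x$ has at least two vertices, apply $(*)$. Otherwise $X=\{x\}$ and $y\in\pi(a)$. By (S3), $x$ has an SC-value with this profile, and that value is a witness value for $y$.

(2) Take $a$ from the definition of fitting, and put $X=\{x\in C:a\in\mathrm{dom}(x)\}$. If $X$ had a single member, $y$ would match it. So $|X|\ge2$, and $(*)$ applies. ∎

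**Proof of Proposition 5.1.** For a constraint $A$, let $M_A$ be the set of candidates of its variables. By Lemma A.2(1), $M_A$ is a clique of $\mathcal{RG}^+$. By (S1), so is each group. Each $\mathrm{cm}(y)$ is a clique as well, since $y$ occurs in a relational atom.

(1) Take a tree decomposition of $\mathcal{RG}^+$ of width $\tau$. Add each free $y$ to all bags that contain $g_0(y)$. These bags form a subtree. Since $y$ matches $g_0(y)$, each bag now has at most $(\Delta+1)(\tau+1)$ vertices. For each constraint $A$, some original bag contains $M_A$. It contains the anchors of the variables of $A$, so the enlarged bag contains the support of $A$. Variables compared in $q$ lie in one group and hence share a bag. Restricting the bags to the vertices of $H_P$ gives a tree decomposition of $H_P$.

(2) Every clique lies in some $S\cup C_i$, and a clique that meets $C_i$ lies in that $S\cup C_i$. This settles groups, and pieces with one constraint. In an anchored pair, a free variable $y$ has at least two candidates. By legality, one of them lies outside $S$, say in $C_i$. Then $M_A\subseteq S\cup C_i$ for every constraint $A$ that contains $y$, and $C_i$ is the only component that $M_A$ meets. Linked constraints thus determine the same $i$, and so does the whole piece.

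(3) Take a legal $S$ that attains $w$, and a group $C\subseteq S\cup C_i$. We claim that every $y$ that fits $C$ matches a variable of $S\cup C_i$. If $y$ matches no variable of $C$, then $\mathrm{cm}(y)$ contains two variables of $C$, by Lemma A.2(2). By legality, one of them lies in $C_i$. The clique $\mathrm{cm}(y)$ is then contained in $S\cup C_i$, and it contains $g_0(y)$. This proves the claim.

Hence at most $\Delta w$ variables fit $C$, and $|C|\le w$. Without disequalities, an effective domain has at most two boundary points. So $|K(C)|\le2(\Delta+1)w$. If no two variables are compared, all groups are singletons, and $|K(C)|\le2+2\Delta$. ∎

**Proof of Theorem 5.2.** If the pair is not anchored, $\{\theta_0\}$ is a test family and containment fails. Assume that it is anchored.

*The separator.* Try the pairs of integers $s\ge0$, $p\ge1$ in increasing order of $s+p$. Start with $S=\emptyset$. While $\mathcal{RG}^+-S$ has a connected set of $p+1$ vertices, branch on which of them to add to $S$, up to depth $s$. Accept if no such set remains and $S$ is legal. If some legal separator has at most $s$ vertices and leaves components of size at most $p$, then one branch stays inside it. This branch accepts, because subsets of legal separators are legal. We thus find a legal $S$ that attains $w$ in time $(w+1)^wN^{O(1)}$.

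(1) By (2) and Proposition 5.1, each variable has at most

$$(2(\Delta+1)w+1)(w+1)\le d:=6(\Delta+1)w^2$$

canonical values. For each partial assignment $\sigma$ on $S$ and each $i$, list the partial assignments on $C_i$ that, together with $\sigma$, satisfy the comparisons of $q$ within $S\cup C_i$. Skip $\sigma$ if some list is empty. Otherwise pad the lists to a common length by repetition, and for each $j$ output $\sigma$ together with the $j$-th entry of every list. This gives at most $d^{|S|}d^{\max_i|C_i|}=M$ assignments, in time $M\cdot N^{O(1)}$.

Each comparison of $q$ lies within some $S\cup C_i$, so these assignments are canonical. If containment fails, some canonical $\theta$ does not pass some piece $P$. By Proposition 5.1(2), $X_P\subseteq S\cup C_i$ for some $i$. One of the output assignments agrees with $\theta$ on this set, and it fails by Lemma 4.2.

(2) The free variables of a piece have their anchors in its scope, which has at most $w$ elements. So a piece has at most $\Delta w$ free variables, each with at most $w$ candidates. By Lemma 4.2, each member of the family can be tested in time $w^{\Delta w}N^{O(1)}$. Output a failing member if there is one, and $\theta_0$ otherwise. The total time is $Mw^{\Delta w}N^{O(1)}$, which is within the stated bound.

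(3) Since $\Delta\le N$, the family is constructed in polynomial time for constant $w$. A certificate consists of one valuation of $q'$ for each member. ∎

**Proof of Corollary 5.3.** Pairs that are not anchored are handled by Lemma 4.1. For the others, substitute Proposition 5.1(1) into Theorem 4.4. For the first claim use $\kappa\le N$. For the second, bound $\kappa$ by $2\Delta+2$ or by the number of constants. ∎

### A.4 Proofs for Section 6

Write $[b]=\{1,\dots,b\}$. A *threshold sentence* has the form

$$\Phi=\forall x_1,\dots,x_n\in\mathbb Q\ \ \exists y_1,\dots,y_k\in[b]\ \ \bigwedge_{\ell}\ \bigvee_{j=1}^{r_\ell}\lambda_{\ell j}.$$

Each literal is $y_i\in E$ for some $E\subseteq[b]$, or $x_i\ge a$, or $x_i<a$. Let $r=\max_\ell r_\ell$. Let $\iota$ be the treewidth of the incidence graph, which joins each clause to its variables.

**Lemma A.3 (Encoding).** *From $\Phi$ one can construct in polynomial time Boolean queries $q,q'$ of the form stated in Theorem 6.1, with no new constants, such that $q\subseteq_\bot q'$ if and only if $\Phi$ is true. Moreover,*

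$$t\le\max(\iota,2)+b+r+2,\qquad w\le n+b+r+2,\qquad\tau\le b+r+2.$$

*Proof. The queries.* The variables of $q$ are $x_1,\dots,x_n$ and those of

$$Z=\{e_1,\dots,e_b,\ u_1,\dots,u_r,\ o^+,o^-\}.$$

For each variable $v$, $q$ has the atom $U(v,v)$, so no variable of $q$ is nullable. Its only comparisons are $o^+\ge a_{\max}$ and $o^-<a_{\min}$, for the largest and smallest threshold of $\Phi$, if there are any. The query $q'$ has the variables $y_i$ that occur in clauses, and a variable $s_\ell$ for each clause. Each literal $\lambda_{\ell j}$ has its own relation $R_{\ell j}$. Below, $j'$ ranges over $[r_\ell]\setminus\{j\}$.

- If $\lambda_{\ell j}$ is $y_i\in E$, then $q'$ has $R_{\ell j}(s_\ell,y_i)$. The query $q$ has $R_{\ell j}(u_j,e_v)$ for $v\in E$, and $R_{\ell j}(u_{j'},e_v)$ for all $j'$ and all $v\in[b]$.
- If $\lambda_{\ell j}$ is $x_i\ge a$, then $q'$ has $R_{\ell j}(s_\ell,p_{\ell j})$ and $p_{\ell j}\ge a$, for a new variable $p_{\ell j}$. The query $q$ has $R_{\ell j}(u_j,x_i)$, and $R_{\ell j}(u_{j'},o^+)$ for all $j'$.
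- If $\lambda_{\ell j}$ is $x_i<a$, do the same with $p_{\ell j}<a$ and $o^-$.

*Correctness.* Suppose that $\Phi$ is true, and let $\nu$ be admissible. Choose existential values for $\nu(x_1),\dots,\nu(x_n)$, and one true literal $\lambda_{\ell j}$ in each clause. Send $y_i$ to $\nu(e_v)$, where $v$ is its value, and send $s_\ell$ to $\nu(u_j)$. If the chosen literal concerns $x_i$, send $p_{\ell j}$ to $\nu(x_i)$. Send the remaining variables $p_{\ell j'}$ to $\nu(o^+)$ or $\nu(o^-)$, according to their comparison. This valuation shows that $\nu$ passes.

Suppose that $\Phi$ is false at a tuple of universal values. A sufficiently small increase of a value changes no literal, so we may take these values distinct. Extend them to an injective admissible $\nu$. A satisfying valuation of $q'$ over $D_\nu$ would send each $y_i$ to some $\nu(e_v)$, which defines existential values, and each $s_\ell$ to some $\nu(u_j)$ with $j\le r_\ell$. The atom over $R_{\ell j}$ would then force $\lambda_{\ell j}$ to be true. All clauses would hold, a contradiction. So $\nu$ fails.

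*Parameters.* A candidate of a variable shares a position with it. Hence $s_\ell$ and $y_i$ have candidates only in $Z$, and $p_{\ell j}$ has candidates only in $Z\cup\{x_i\}$, where $x_i$ is the variable of its literal. After $Z$ is deleted, each interaction graph is a subgraph of the following graph: the incidence graph, with $s_\ell$ as the clause vertices, and with each $p_{\ell j}$ joined to both ends of the edge $s_\ell x_i$. This graph has treewidth at most $\max(\iota,2)$, which gives the bound on $t$.

The empty separator is legal, so $w\le|\mathrm{vars}(q)|=n+b+r+2$.

For $\tau$, note that no two variables are compared, so (S3) applies to every variable of $q$. Every effective domain is $\mathbb Q$, $[a,\infty)$ or $(-\infty,a)$. A boundary point in $\mathrm{dom}(x)$ therefore has the same profile as the gap to its right, and this gap lies in $\mathrm{dom}(x)$. So no constant is an SC-value, and no SC-value is shared. Each member of $\mathrm{cm}(y)$ then occupies all positions of $y$. Consequently, every clique in the definition of $\mathcal{RG}^+$ contains at most one $x_i$. Thus $Z$ is a vertex cover, and $\tau\le|Z|$. ∎

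**Proof of Theorem 6.1.**

*Part 1.* Under ETH, 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$. Let $\varphi$ be a 3-CNF formula with $n$ variables and $m=O(n^3)$ clauses. Read $x_i\ge0$ as true and $x_i<0$ as false. Let $b\ge2$ be least with $b^b\ge m$, so that $b\log b=O(\log m)$. Repeating clauses if necessary, index the clauses of $\varphi$ by the vectors $\gamma\in[b]^b$. For each $\gamma$ and each literal $\lambda$ of clause $\gamma$, give $\Phi$ the clause

$$y_1\ne\gamma_1\ \vee\ \dots\ \vee\ y_b\ne\gamma_b\ \vee\ \neg\lambda.$$

A vector $\bar y$ satisfies all these clauses exactly when it indexes a falsified clause of $\varphi$. So $\Phi$ is true if and only if $\varphi$ is unsatisfiable.

Deleting $y_1,\dots,y_b$ from the incidence graph leaves a forest. Hence $\iota\le b+1$, and with $r=b+1$, Lemma A.3 gives $t\le3b+4$. The queries have size $m^{O(1)}$, and $0$ is their only constant. An algorithm with the excluded running time would decide $\varphi$ in time $2^{m^{o(1)}}m^{O(1)}=2^{o(n)}$.

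*Part 2.* Under ETH, $k$-Clique on $n$ vertices cannot be solved in time $f(k)n^{o(k)}$ [8]. Take a graph on $[n]$, with $n,k\ge2$, and universal variables $x_1,\dots,x_k$. Say that $x_i$ encodes the vertex $v$ if $v\le x_i<v+1$. The lower bound is omitted for $v=1$, and the upper bound for $v=n$.

List as $B_1,\dots,B_L$ the conditions "$x_i$ encodes $v$ and $x_j$ encodes $v'$", for $i<j$ and vertices $v,v'$ that are equal or non-adjacent. Each is a conjunction of at most four literals. Use existential variables $y_0,\dots,y_L\in\{1,2\}$, the clauses $y_0=1$ and $y_L=2$, and the clauses

$$y_{l-1}=2\ \vee\ y_l=1\ \vee\ \lambda\qquad(l\in[L],\ \lambda\text{ a literal of }B_l).$$

A satisfying sequence switches from $1$ to $2$ at some $l$, which forces $B_l$. Conversely, if $B_l$ holds, the sequence that switches only at $l$ satisfies all clauses. So $\Phi$ is true if and only if the graph has no $k$-clique.

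Deleting $x_1,\dots,x_k$ from the incidence graph leaves treewidth at most $2$. With $b=2$ and $r=3$, Lemma A.3 gives $t\le k+9$ and $w\le k+7$. The reduction is polynomial, and part 2 follows.

*Part 3.* Deciding Boolean $\forall\exists$ sentences with a 3-CNF matrix is $\Pi_2^p$-complete [17]. Reading the universal variables as in part 1 makes them threshold sentences with $b=2$ and $r\le3$. Lemma A.3 gives $\tau\le7$.

*Test families.* In the instances of parts 1 and 2, $q'$ can be evaluated in polynomial time over every $D_\nu$. In part 1, there are at most $b^b\le N$ possible value tuples for $y_1,\dots,y_b$, and fixing one leaves an acyclic query. In part 2, $q'$ has treewidth at most $2$. In both cases the comparisons are unary filters, so evaluation is polynomial [6]. A test family constructed in time $T$ would therefore decide containment in time $(T+N)^{O(1)}$, and the same lower bounds apply to $T$. ∎
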